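# On the complexity of structure-preserving model reduction for pipe networks with nonlinear friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pressure waves in a pipe network with nonlinear friction and ask how large a reduced model must be to predict the mass delivered through the ports up to an error $\varepsilon$. The time horizon is fixed, the network starts at rest, the inputs have bounded second derivatives, and fluxes are normalized by the port admittance. The network may be arbitrarily large. For linear friction, compatible Galerkin models of dimension polynomial in $1/\varepsilon$ suffice. We show that for the quadratic friction law of gas transport, and already for two ports, the worst-case dimension is exponential in a power of $1/\varepsilon$. A lower bound of the same form holds for the number of bits of any surrogate. The reason is that a pipe network can store exponentially many bits and return each of them with only polynomial attenuation. The number of states is not the obstruction: every network with $m$ ports and monotone friction has a mass-conserving, passive and exponentially stable reduced model of dimension $O(m\varepsilon^{-10})$. This model comes from a random embedding instead of a projection, and its friction potential may be expensive to evaluate.

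**Keywords:** gas networks, port-Hamiltonian systems, structure-preserving model reduction, nonlinear friction, metric entropy

**AMS classification:** 35L71, 35R02, 41A46, 65M60, 93B11

## 1. Introduction

We study the reduction of the semilinear wave system that describes gas flow in a pipe network [4]. For linear friction, Egger, Kugler, Liljegren-Sailer, Marheineke and Mehrmann [8], building on [6], showed that Galerkin projection onto compatible spaces preserves mass conservation, passivity, exponential stability and steady states. Small spaces sufficed in their tests, and they named nonlinear systems as a subject for further research. Our question is whether small models still exist when the friction is nonlinear.

Stability of compatible approximations with nonlinear friction is studied in [7]. Snapshot-based spaces, with a quadrature rule for the nonlinear terms, are constructed in [14]. Several reduction methods for gas networks are compared in [11], and a posteriori bounds for the linear problem are given in [17]. To our knowledge, the size that a reduced model of a nonlinear transient network needs has not been determined.

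Three kinds of lower bounds are related to ours. Kolmogorov widths of linear wave problems decay slowly [10], which forces a dimension polynomial in $1/\varepsilon$. For stationary power-law networks, the size of an equivalent or approximating resistor network is bounded from below in [20]. General Lipschitz operators require exponentially many parameters [13], but this does not say whether a given physical model produces such operators.

We prove the following for a fixed time horizon and the normalization of Section 2.1.

- With quadratic friction, some two-port networks admit no compatible Galerkin model of error $\varepsilon$ and dimension below $\exp(c\varepsilon^{-1/204})$. This remains true with any positive quadrature of the friction term, and a bound of the same form holds for the description length of arbitrary surrogates (Theorem 7.2).
- For every network with $m$ ports and monotone friction, a Galerkin space of dimension $\exp(Cm\varepsilon^{-4})$ suffices. If the model need not be a projection, dimension $Cm\varepsilon^{-10}$ suffices, with the structure of [8] retained (Theorem 4.3).

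The polynomial bound combines Johnson–Lindenstrauss embeddings [12, 19] with the fact, familiar from convex interpolation [18], that convexity constrains points and gradients only through their scalar products. Random embeddings are used in [1] to accelerate projection methods, whereas here the embedding defines the state space. Approximation by a linear filter followed by a static nonlinearity is classical [2], but does not preserve the structure. Our lower bound uses the sensitivity of waves on a hypercube to one marked vertex, which is known from quantum search [5].

Section 2 fixes the setting. Part I constructs the reduced models, and Part II proves the lower bounds. The energy estimates are proved in the appendix.

## 2. Model problem and outline of the approach

### 2.1. Model problem

The network is a finite connected graph whose edges are intervals. Its $m\ge1$ vertices of degree one are the ports. On every pipe $e$,
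$$a^e\partial_tp+\partial_xq=0,\qquad b^e\partial_tq+\partial_xp+f^e(q)=0. \tag{2.1}$$
Here $a^e,b^e>0$ are constants, and $f^e$ is continuous and nondecreasing with $f^e(0)=0$. The friction is *linear* if $f^e(q)=d^eq$ and *quadratic* if $f^e(q)=d^e|q|q$, with $d^e>0$. At junctions, the pressure is continuous and the fluxes balance. The input $u$ is the vector of port pressures, and $y$ is the vector of inflows. The solution vanishes for $t\le0$.

We consider the input class and the output
$$\mathcal U=\{u\in W^{2,\infty}((-\infty,1];\mathbb R^m):\ u=0\text{ for }t\le0,\ |u''|\le1\},\qquad Y(t)=\int_0^ty\,ds .$$
The *error* of a model with output $\widehat Y$ is $\sup_{u\in\mathcal U}\max_{0\le t\le1}|Y(t)-\widehat Y(t)|$.

Let $V$ be the space of fluxes that are $H^1$ on every pipe and balance at the junctions, with
$$\|v\|^2=\int b\,v^2+a^{-1}|\partial_xv|^2\,dx .$$
Let $B^*v\in\mathbb R^m$ denote the inflows of $v$. The network is *normalized* if $\|B\|\le1$. This fixes the unit of flux, because the substitution
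$$(q,a,b,f)\mapsto(\kappa q,\ \kappa a,\ b/\kappa,\ f(\cdot/\kappa)) \tag{2.2}$$
multiplies $Y$ and $\|B\|^2$ by $\kappa$. The matrix $B^*B$ is the transfer function of the frictionless network at $s=1$. By the trace inequality, it is bounded in terms of the pipes at the ports alone.

### 2.2. Variational form

Define $\langle Mv,w\rangle=\int b\,vw\,dx$, $K=I-M$ and $\Phi(v)=\int\!\int_0^{v(x)}f(s)\,ds\,dx$. With $\xi=\int_0^tq\,ds$ we have $p=-a^{-1}\partial_x\xi$, and the problem becomes
$$Mq'+K\xi+\nabla\Phi(q)=Bu,\qquad \xi'=q,\qquad Y=B^*\xi. \tag{2.3}$$

We call a system (2.3) on a Hilbert space *admissible* if it comes from a network or is finite dimensional, and if

- $M$ is symmetric and injective, $0\le M\le I$, and $K=I-M$;
- $\|B\|\le2$;
- $\Phi$ is convex and $C^1$, with $\Phi\ge0=\Phi(0)$.

Solutions are understood to have $\xi$ and $M^{1/2}q$ Lipschitz in time.

### 2.3. Reduced models and their basic properties

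A *reduced model* of dimension $n$ is an admissible system on an $n$-dimensional space. Regard $\widehat G=\widehat K^{1/2}$ as a map onto the range of $\widehat K$, and put $z_1=-\widehat G\widehat\xi$ and $z_2=\widehat q$. Then
$$\dot z_1+\widehat Gz_2=0,\qquad \widehat M\dot z_2-\widehat G^\top z_1+\nabla\widehat\Phi(z_2)=\widehat Bu,\qquad \widehat y=\widehat B^\top z_2. \tag{2.4}$$
This is the reduced system of [8], with the multiplier eliminated and the damping matrix replaced by a convex potential. The properties required there take the following form.

**(P1) Conservation of mass:** $\frac d{dt}\widehat o^\top z_1=\sum_v\widehat y_v$ for a fixed vector $\widehat o$.

**(P2) Passivity:** $\frac d{dt}\frac12(|z_1|^2+z_2^\top\widehat Mz_2)\le u^\top\widehat y$, and likewise for the difference of two solutions.

**(P3) Exponential stability:** two solutions with the same input approach each other exponentially.

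**(P4) Steady states:** every constant input has a unique steady state.

Property (P2) holds for every model (2.4), since $\nabla\widehat\Phi$ is monotone.

A *Galerkin model* is the restriction of (2.3) to a finite-dimensional subspace $Q_H\subset V$. Its pressure space is $P_H=a^{-1}\partial_xQ_H$, which is the compatibility condition (A2) of [8]. The junction conditions are built into $V$, so no multiplier is needed.

A *cubic model* is a reduced model with
$$\widehat\Phi(z)=\tfrac13\int|\theta^\top z|^3\,d\mu(\theta)$$
for a finite nonnegative measure $\mu$ on the unit sphere. For quadratic friction, every Galerkin model of a normalized network is cubic. It remains so if the friction integral is replaced by a quadrature rule with nonnegative weights.

### 2.4. Stability

Throughout, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute. With $\Phi^*$ the convex conjugate, we write
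$$\operatorname{gap}_\Phi(w,g)=\Phi(w)+\Phi^*(g)-\langle g,w\rangle\ge0.$$

**Lemma 2.1 (Stability).** *For an admissible system and $u,\tilde u\in\mathcal U$, the following hold on $[0,1]$.*

*(i) The corresponding solutions satisfy $\|\xi-\tilde\xi\|+\|M^{1/2}(q-\tilde q)\|\lesssim\|u'-\tilde u'\|_\infty$.*

*(ii) $\|\xi\|+\|q\|+\|M^{1/2}q'\|+\|\nabla\Phi(q)\|\lesssim1$.*

*(iii) Let $\tilde\xi$ be any function with the regularity and the initial values of a solution, and let $\tilde q=\tilde\xi'$. Suppose that for almost every $t$ there are vectors $w,g$ with $\|\tilde q\|+\|g\|\lesssim1$ and*
$$\|M\tilde q'+K\tilde\xi+g-Bu\|+\|w-\tilde q\|+\operatorname{gap}_\Phi(w,g)\lesssim\delta .$$
*Then $\|\xi-\tilde\xi\|\lesssim\sqrt\delta$.*

The proof is given in the appendix.

### 2.5. Overview

The trajectories of a network form a set whose metric entropy is polynomial in the resolution, however large the network is. Such a set embeds almost isometrically into a space of polynomial dimension. In Part I we transfer the equations along this embedding.

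The set need not lie close to a small linear subspace. In Part II, a $k$-bit address is sent into one port, and friction converts it into one of exponentially many almost orthogonal wave patterns. Each pattern probes a different part of the network, and the result is visible at the second port.

# Part I: Model reduction

## 3. Averaged trajectories

Let $\delta$ be small, with $1/\delta\in\mathbb N$. Fix a smooth probability density $\varrho$ supported in $[0,1]$. A bar denotes convolution in time with $\varrho_\delta=\delta^{-1}\varrho(\cdot/\delta)$. For a solution of (2.3), put $g=\nabla\Phi(q)$.

**Lemma 3.1.** *For an admissible system and $u\in\mathcal U$, we have $M\bar q'+K\bar\xi+\bar g=B\bar u$ and*
$$\|\bar\xi\|+\|\bar q\|+\|\bar g\|+\|M^{1/2}\bar q'\|+\delta\|\bar q'\|\lesssim1,$$
$$\|\bar\xi-\xi\|+|\bar u-u|+\operatorname{gap}_\Phi(\bar q,\bar g)\lesssim\delta .$$

*Proof.* Only the bound on the gap is not immediate from Lemma 2.1(ii). Since $\Phi(q)+\Phi^*(g)=\langle g,q\rangle$, Jensen's inequality gives
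$$\operatorname{gap}_\Phi(\bar q,\bar g)(t)\le\int\varrho_\delta(t-s)\,\langle g(s),q(s)-\bar q(t)\rangle\,ds .$$
Insert $g=(Bu-K\xi)-Mq'$. The first term varies by $O(\delta)$ on the support of the kernel, and $q(s)-\bar q(t)$ is bounded with mean zero. For the second term, use $\|M^{1/2}q'\|\lesssim1$ and $\|M^{1/2}(q(s)-\bar q(t))\|\lesssim\delta$. ∎

For the rest of Part I, fix a normalized network. We first round the spectrum of $M$. Let $E_0$ be the orthogonal projection onto $\ker K$, and set $\mu_0=1$. For $1\le l\le1/\delta$, let $E_l$ be the spectral projection of $M^{1/2}$ for $[(l-1)\delta,l\delta)$, and set $\mu_l=(l-\frac12)^2\delta^2$. Put $M_\delta=\sum_l\mu_lE_l$ and $K_\delta=I-M_\delta$. The spectral theorem gives
$$\|(M-M_\delta)v\|\le2\delta\|M_\delta^{1/2}v\|,\qquad \|M_\delta^{1/2}v\|\le\|M^{1/2}v\|+\delta\|v\|. \tag{3.1}$$
Thus $\|M_\delta^{1/2}\bar q'\|\lesssim1$, and the residual
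$$\rho:=M_\delta\bar q'+K_\delta\bar\xi+\bar g-Bu=(M_\delta-M)(\bar q'-\bar\xi)+B(\bar u-u) \tag{3.2}$$
satisfies $\|\rho\|\lesssim\delta$. We call $X(u,t)=(\bar\xi,\bar q,\bar g,\rho)(t)\in V^4$ a *snapshot*.

**Lemma 3.2 (Entropy).** *For $0<h\le1$, the snapshots with $u\in\mathcal U$ and $0\le t\le1$ have an $h$-net consisting of at most $\exp(Cm/(\delta h))$ snapshots.*

*Proof.* Delaying the input shows that it suffices to take $t=1$. We have $\bar q=\varrho_\delta'*\xi$, $\bar q'=\varrho_\delta''*\xi$ and $M^{1/2}\bar q'=\varrho_\delta'*M^{1/2}q$. Lemma 2.1(i), the averaged equation and (3.1) therefore give
$$\|X(u,1)-X(\tilde u,1)\|\lesssim\delta^{-1}\|u'-\tilde u'\|_\infty. \tag{3.3}$$
The functions $u'$ are $1$-Lipschitz. If $u'$ is known up to $h'$ at one point of a grid of width $h'$, then $5^m$ choices determine it up to $h'$ at the next. Hence these functions have an $h'$-net of size $\exp(Cm/h')$. Take $h'=c\delta h$. ∎

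## 4. Construction of the reduced models

### 4.1. A Galerkin space

Choose a $\delta$-net of snapshots, and a flux $\xi_*\in V$ with $\partial_x\xi_*=-a$. Such a flux exists because the network is connected and has a port. Let $Q_H$ be the span of all vectors $E_lv$, where $v$ is a component of a net point, lies in the range of $B$, or equals $\xi_*$. Then
$$\dim Q_H\le\exp(Cm\delta^{-2}),\qquad 1\in P_H .$$
The orthogonal projection $\Pi$ onto $Q_H$ commutes with every $E_l$.

**Lemma 4.1.** *The Galerkin model on $Q_H$ has error $O(\sqrt\delta)$.*

*Proof.* Given $u$ and $t$, let $\bar q_*$ and $\bar g_*$ be components of the net point closest to $X(u,t)$. We apply Lemma 2.1(iii) to the Galerkin model with $\tilde\xi=\Pi\bar\xi$, $w=\bar q_*$ and $g=\Pi\bar g_*$. The gap is $O(\delta)$, since $w\in Q_H$ and $(\Phi|_{Q_H})^*(\Pi\bar g_*)\le\Phi^*(\bar g_*)$. The residual equals
$$\Pi(M-M_\delta)\Pi(\bar q'-\bar\xi)+\Pi\rho+\Pi(\bar g_*-\bar g),$$
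which is $O(\delta)$ by (3.1). Finally, $B^*\Pi\bar\xi=B^*\bar\xi=Y+O(\delta)$. ∎

### 4.2. An embedding that respects the linear part

We use the matrix deviation inequality together with Dudley's bound [19, Theorems 9.1.1 and 8.1.10]. They imply the following. If $\mathcal T\subset\mathbb R^D$ is bounded, contains $0$, and has covering numbers $N(\mathcal T,h)$, then for every $n_0$ there is a matrix $\Gamma\in\mathbb R^{n_0\times D}$ with
$$\sup_{v\in\mathcal T}\big||\Gamma v|-|v|\big|\lesssim n_0^{-1/2}\int_0^\infty\sqrt{\log N(\mathcal T,h)}\,dh. \tag{4.1}$$

Let $\mathcal X\subset V$ consist of all components of all snapshots, together with the image of the unit ball under $B$. This set is bounded and contains $0$.

**Lemma 4.2.** *There are $n\le2m\delta^{-5}$, a bounded linear map $\Gamma:V\to\mathbb R^n$, and a diagonal matrix $\widehat M$ with entries among the $\mu_l$, such that $\Gamma M_\delta=\widehat M\Gamma$ and*
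$$\big||\Gamma v|-\|v\|\big|+\big|(\Gamma v)^\top\Gamma w-\langle v,w\rangle\big|\lesssim\delta\qquad\text{for }v,w\in\mathcal X. \tag{4.2}$$

*Proof.* Let $\mathcal T=\{v\pm w:v,w\in\mathcal X\}$. By Lemma 3.2, the integral in (4.1) for the set $E_l\Pi\mathcal T$ is $O(\sqrt{m/\delta})$. With $n_0=m\delta^{-4}$ we obtain maps $\Gamma_l:E_lQ_H\to\mathbb R^{n_0}$ that change norms on this set by $O(\delta^{3/2})$. Put
$$\Gamma v=(\Gamma_lE_l\Pi v)_l,\qquad \widehat M=\operatorname{diag}(\mu_lI_{n_0})_l .$$
There are $1+1/\delta$ blocks, so $|\Gamma v|=\|\Pi v\|+O(\delta)$ on $\mathcal T$. Also $\|v-\Pi v\|\lesssim\delta$ on $\mathcal T$. Polarization gives (4.2). ∎

### 4.3. The friction potential

Set $\widehat K=I-\widehat M$ and $\widehat B=\Gamma B$. By (4.2), $\|\widehat B\|\le2$ for small $\delta$. With the supremum taken over all snapshots, define
$$\Phi_0(z)=\sup_{\bar g}\big\{(\Gamma\bar g)^\top z-\Phi^*(\bar g)\big\},\qquad \widehat\Phi(z)=\min_w\Big\{\Phi_0(w)+\frac{|z-w|^2}{2\delta}\Big\}+\frac\delta2|z|^2 .$$
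The function $\Phi_0$ is convex and $C$-Lipschitz. Since $\Phi^*\ge0=\Phi^*(0)$ and $\bar g=0$ occurs, we have $\Phi_0\ge0=\Phi_0(0)$. Consequently $\widehat\Phi\ge0=\widehat\Phi(0)$ and
$$\Phi_0-C\delta\le\widehat\Phi\le\Phi_0+\tfrac\delta2|\cdot|^2. \tag{4.3}$$
The gradient of $\widehat\Phi$ is $(\delta+\delta^{-1})$-Lipschitz and $\delta$-strongly monotone.

### Summary

**Theorem 4.3.** *Let $0<\varepsilon\le1$, and consider any normalized network with $m$ ports and friction laws as in (2.1).*

*(i) There is a Galerkin model with $1\in P_H$, error at most $\varepsilon$, and dimension at most $\exp(Cm\varepsilon^{-4})$. For linear friction, dimension $Cm\varepsilon^{-6}$ suffices.*

*(ii) There is a reduced model (2.4) with error at most $\varepsilon$ and dimension at most $Cm\varepsilon^{-10}$ that satisfies (P1)–(P4). The constants in (P3) depend only on $\varepsilon$.*

*Proof.* Take $\delta\approx c\varepsilon^2$. The first part of (i) is Lemma 4.1.

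For linear friction, $X(u,1)$ is linear in $u$. Replace the net by the snapshots $X(u,1)$ of all $u\in\mathcal U$ whose derivative is piecewise linear on a grid of width $\delta^2$. These are $C\delta$-dense by (3.3), and their components span a space of dimension at most $4m\delta^{-2}$. Hence $\dim Q_H\lesssim m\delta^{-3}$.

For (ii), take the model of Section 4.3. For every snapshot, (4.2) and the definition of $\Phi_0$ give
$$\Phi_0(\Gamma\bar q)\le\Phi(\bar q)+C\delta,\qquad \Phi_0^*(\Gamma\bar g)\le\Phi^*(\bar g).$$
Together with (4.2), (4.3) and Lemma 3.1, this shows $\operatorname{gap}_{\widehat\Phi}(\Gamma\bar q,\Gamma\bar g)\lesssim\delta$. Applying $\Gamma$ to (3.2) gives
$$\widehat M\Gamma\bar q'+\widehat K\Gamma\bar\xi+\Gamma\bar g-\widehat Bu=\Gamma\rho,$$
and $|\Gamma\rho|\lesssim\delta$ because $\rho\in\mathcal X$. Lemma 2.1(iii) yields $|\widehat\xi-\Gamma\bar\xi|\lesssim\sqrt\delta$. By (4.2), $\widehat B^\top\Gamma\bar\xi=Y+O(\delta)$, which proves the error bound.

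Let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Since $\langle B\mathbf 1,v\rangle=-\int\partial_xv\,dx$, we have $E_0B\mathbf 1=0$. Thus $\widehat B\mathbf 1$ is orthogonal to $\ker\widehat K$, so $\widehat B\mathbf 1=-\widehat G^\top\widehat o$ for some $\widehat o$. This gives (P1). Property (P2) was noted in Section 2.3.

For (P3), let $(e_1,e_2)$ be the difference of two solutions, and let $\widehat G^+$ be the minimal right inverse of $\widehat G$. The energy of the difference decreases at a rate of at least $\delta|e_2|^2$, and
$$\tfrac d{dt}\,(\widehat Me_2)^\top\widehat G^+e_1\ge\tfrac12|e_1|^2-C(\delta)|e_2|^2 .$$
Subtracting a small multiple of this product from the energy gives an equivalent functional that decays exponentially.

For (P4), the stationary flux is the unique minimizer of $\widehat\Phi(z)-z^\top\widehat Bu$ on $\ker\widehat G$. It determines $z_1$ because $\widehat G$ is surjective. ∎

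# Part II: Lower bounds

From now on the friction is quadratic and $m=2$. Let $k=2r+1$ be large, with $r$ even, and set
$$\beta=k^{-2},\qquad T=k^6,\qquad \gamma=k^{-22},\qquad \eta=\gamma^6 .$$
A quantity is *negligible* if it is $O(e^{-ck})$. Powers of $k$ do not affect this property.

## 5. A resonator on the hypercube

### 5.1. Spectral properties

In this section, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and the mean $\mathbb E$ refer to the uniform probability measure on $\{\pm1\}^k$. Let $x^{(j)}$ be $x$ with its $j$th sign reversed, and define
$$(\mathcal Lh)(x)=(k+1)h(x)+\sum_{j=1}^k\big(h(x)-h(x^{(j)})\big).$$
On the Walsh functions of degree $i$, that is, the products of $i$ distinct coordinates, $\mathcal L$ has the eigenvalue $\lambda_i=k+1+2i$. We write $h_i$ for the component of $h$ of degree $i$, and we put $\omega^2=\lambda_r=2k$.

By Hoeffding's inequality, $|\sigma\cdot x|>k/2$ holds for at most a fraction $2e^{-k/8}$ of all $x$. A greedy choice therefore gives a set $\mathcal C\subset\{\pm1\}^k$ of $N=\lceil e^{k/8}/2\rceil$ *addresses* with $|\sigma\cdot\sigma'|\le k/2$ for $\sigma\ne\sigma'$.

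Fix $\sigma\in\mathcal C$, and call a function *radial* if it depends only on $\sigma\cdot x$. The components of a radial function are radial, and the radial functions of each degree form a one-dimensional space. Every other address lies on a level set of $\sigma\cdot x$ with at least $3^{k/4}$ points. Hence
$$\|h\,1_{\mathcal C\setminus\{\sigma\}}\|\le e^{-k/20}\|h\|\qquad\text{for radial }h. \tag{5.1}$$

The inverse of the friction law $s\mapsto|s|s$ is $\varphi(s)=\operatorname{sgn}(s)|s|^{1/2}$. Since $k$ is odd, the radial function
$$\psi(x)=\varphi'(\sigma\cdot x)=\tfrac12|\sigma\cdot x|^{-1/2}$$
is well defined. Its component of middle degree is only polynomially small.

**Lemma 5.1.** $\|\psi_r\|^2\gtrsim k^{-3/2}$.

*Proof.* Up to sign, each Walsh coefficient of $\psi$ of degree $r$ equals
$$2^{-k}\sum_j\varphi'(k-2j)\,[z^j]\,(1-z)^r(1+z)^{r+1},$$
where $[z^j]$ extracts a coefficient. The polynomial is $(1-z^2)^r(1+z)$. Up to sign, the sum therefore equals
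$$2^{-k}\binom r{r/2}\Big(1+\sum_{l\ge1}(-1)^l\alpha_lb_l\Big),$$
where $\alpha_l=(4l-1)^{-1/2}+(4l+1)^{-1/2}$ and $b_l=\binom r{r/2+l}/\binom r{r/2}$. Both sequences decrease, so the bracket is at least $1-\alpha_1+(\alpha_2-\alpha_3)b_2$. Here $\alpha_1<1.03$, $\alpha_2-\alpha_3>0.13$, and $b_2\to1$ as $k\to\infty$.

Each coefficient thus has modulus $\gtrsim2^{-k/2}k^{-1/2}$. There are $\binom kr\gtrsim2^kk^{-1/2}$ of them. ∎

Let $S\subset\mathcal C$ be the set to be stored, and let $\chi$ be the indicator function of its complement in the cube. On functions vanishing on $S$, put $\mathcal L_S=\chi\mathcal L\chi$ and $\Omega=\mathcal L_S^{1/2}$. Then $k+1\le\mathcal L_S\le3k+1$. The response to forcing at the frequency $\omega$ is described by
$$\kappa_t(\theta)=\int_0^t\cos(\theta(t-s))\cos(\omega s)\,ds=\frac{\theta\sin\theta t-\omega\sin\omega t}{\theta^2-\omega^2},$$
with $\kappa_t(\omega)=\frac t2\cos\omega t+O(1)$.

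**Lemma 5.2 (Resonance).** *For $0\le t\le T$,*
$$\langle\chi\psi,\kappa_t(\Omega)\chi\psi\rangle=1_{\sigma\notin S}\,\|\psi_r\|^2\,\tfrac t2\cos\omega t+O(k).$$

*Proof.* For $k+1\le\theta^2\le3k+1$, we have $|\kappa_t|\le T$ and $|(\theta^2-\omega^2)\kappa_t|\lesssim\sqrt k$. Moreover, $\kappa_t$ is $T^2$-Lipschitz as a function of $\theta^2$.

Let $\sigma\notin S$. By (5.1), $(1-\chi)\psi_i$ is negligible, and hence so is
$$(\mathcal L_S-\lambda_i)\chi\psi_i=-\chi\mathcal L(1-\chi)\psi_i .$$
Up to a negligible term, the scalar product therefore equals $\sum_i\kappa_t(\sqrt{\lambda_i})\|\psi_i\|^2$. The terms with $i\ne r$ contribute $O(\sqrt k)$.

Let $\sigma\in S$. The radial unit vector $e=2^{k/2}1_{\{\sigma\}}$ satisfies $\|e_r\|^2=2^{-k}\binom kr\gtrsim k^{-1/2}$. Thus $\psi_r=\zeta e_r$ with $|\zeta|\lesssim k^{1/4}$. The function $\psi-\zeta e$ has no component of degree $r$. Hence there is a radial $z^0$ with
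$$(\mathcal L-\omega^2)z^0=\psi-\zeta e,\qquad\|z^0\|\lesssim k^{1/4}.$$
The function $z=z^0-\langle z^0,e\rangle e_r/\|e_r\|^2$ solves the same equation. It is radial, vanishes at $\sigma$, and has norm $O(\sqrt k)$. By (5.1), $(1-\chi)z$ is negligible. Since $\chi e=0$, it follows that $\chi\psi=(\mathcal L_S-\omega^2)\chi z$ up to a negligible term. Therefore $\|\kappa_t(\Omega)\chi\psi\|\lesssim k$. ∎

### 5.2. The address signal

The address will travel along a long pipe with $2k+1$ taps. For $1\le i\le2k$, let $\mathcal I_i=[0,T]-i(T+1)$. Define a function $A$ by

- $A=0$ for $t\le-2k(T+1)-1$;
- $A=\sigma_j/\lambda_0$ on $\mathcal I_{2j-1}$ and $A=-\sigma_j/\lambda_0$ on $\mathcal I_{2j}$;
- $A=\beta\cos(\omega t)/(\lambda_1-\omega^2)$ for $t\ge0$.

On the remaining intervals of length one, interpolate with a fixed smooth cutoff. Then $|\partial_t^iA|\lesssim k^{i/2-1}$ for $i\le6$. The signal
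$$U=(\partial_t^2+\lambda_0)(\partial_t^2+\lambda_1)A$$
satisfies $|U|\lesssim k$ and $|U''|\lesssim k^2$.

Write $A^i$ and $U^i$ for the delays of $A$ and $U$ by $i(T+1)$. The vertex $x$ is linked to tap $0$. For each $j$, it is also linked to tap $2j-1$ if $x_j=1$, and to tap $2j$ otherwise. Let $F(t,x)$ be the sum of the $U^i$ over these $k+1$ taps. The equation $v''+\mathcal Lv=F$ is then solved by
$$v=(\partial_t^2+\lambda_1)\Big(A^0+\tfrac12\sum_{i\ge1}A^i\Big)+\tfrac12\sum_jx_j(\partial_t^2+\lambda_0)(A^{2j-1}-A^{2j}).$$

We have $|v|\lesssim k$. For $t<0$, the function $v$ is constant in time between $2k+1$ transition intervals of length one. In the reading window,
$$v(t,x)=\sigma\cdot x+\beta\cos\omega t,\qquad0\le t\le T. \tag{5.2}$$
We start at $t_0=-2k(T+1)-2$ and put $\Theta=T+1-t_0$, which is of order $k^7$.

### 5.3. The lumped system

Let $P$ and $J$ vanish at $t_0$ and solve
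$$P'+J+\gamma\varphi(P)=0,\qquad J'=\mathcal LP-F\quad\text{off }S,\qquad P=0\quad\text{on }S. \tag{5.3}$$
A global $C^1$ solution exists by Peano's theorem and the linear growth of the right-hand side. Put
$$I(t)=\mathbb E\varphi(P(t)),\qquad I_\sigma(t)=\mathbb E\varphi(v(t)).$$
The function $I_\sigma$ does not depend on $S$.

**Lemma 5.3.** *We have $\|P\|\lesssim k$ on $[t_0,T]$, and for $0\le t\le T$,*
$$I(t)=I_\sigma(t)-1_{\sigma\notin S}\,\gamma\beta\|\psi_r\|^2\,\tfrac t2\cos\omega t+O(\gamma k^2).$$

*Proof.* The set $S$ has negligible measure, so $(1-\chi)v$ is negligible. Thus $\chi v$ solves $h''+\mathcal L_Sh=\chi F$ up to a negligible residual. By Duhamel's formula, up to a negligible term,
$$P(t)=v(t)-\gamma\int_{t_0}^t\cos(\Omega(t-s))\,\varphi(P(s))\,ds .$$
Since $\|\varphi(P)\|\le\|P\|^{1/2}$, we obtain $\|P\|\lesssim k$ and $\|P-v\|\lesssim\gamma k^8$. The Hölder continuity of $\varphi$ then gives
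$$P-v=\gamma R+O(\gamma^{3/2}k^{11}),\qquad R(t)=-\int_{t_0}^t\cos(\Omega(t-s))\,\chi\varphi(v(s))\,ds .$$

For $|s|\ge\frac12$ and all real $h$, we have $|\varphi(s+h)-\varphi(s)-\varphi'(s)h|\lesssim h^2$. By (5.2) and the choice of $\gamma$, it follows that
$$I=I_\sigma+\gamma\langle\varphi'(v),R\rangle+O(\gamma)\qquad\text{on }[0,T]. \tag{5.4}$$

We now estimate $R$. An interval on which the forcing is constant contributes $O(\sqrt k)$, whatever its length, because $\|\Omega^{-1}\|\le1$. A transition interval also contributes $O(\sqrt k)$. The times $s<0$ thus contribute $O(k^{3/2})$ in total.

In the window, $\varphi(v)=\varphi(\sigma\cdot x)+\beta\psi\cos\omega s+O(\beta^2)$. Hence
$$R(t)=-\beta\kappa_t(\Omega)\chi\psi+O(k^{3/2}+\beta^2T).$$
Also $\varphi'(v)=\psi+O(\beta)$, $\|R\|\lesssim\beta T$, and $\beta^2T=k^2$. Inserting this into (5.4) and using Lemma 5.2 proves the claim. ∎

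## 6. Realization by pipes

For the moment we allow closed ends and $d=0$. Both are removed in the proof of Theorem 7.2. The network consists of the following parts.

- A *line* of length $\Theta+1$ starts at port 1 and has a closed end. Tap $i$ lies at distance $1+i(T+1)$ from the port.
- *Links* join neighbouring vertices of the cube, and join each vertex to its $k+1$ taps.
- Each vertex $x$ carries a *tank*, which is a pipe with a closed end.
- A *throttle* joins each vertex to a common hub, and an *outlet* joins the hub to port 2.

All pipes except the line have length one. With $\eta_0=2^{-k}\eta$ and a small parameter $\alpha>0$, the coefficients are as follows.

| pipe | $a$ | $b$ | $d$ |
|---|---|---|---|
| line, outlet | $1$ | $1$ | $0$ |
| link | $\alpha$ | $1/\eta_0$ | $0$ |
| tank at $x\notin S$ | $\eta_0$ | $\alpha$ | $0$ |
| tank at $x\in S$ | $1/\alpha$ | $\alpha$ | $0$ |
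| throttle | $\alpha$ | $\alpha$ | $(\eta_0\gamma)^{-2}$ |

The network starts at rest at time $t_0$, with input $u_1(t)=U(t+1)$ and $u_2=0$. Let $H$ be the flux from the hub into the outlet. By d'Alembert's formula,
$$H(t)=-\tfrac12\big(y_2(t+1)+y_2(t-1)\big),\qquad p_{\rm hub}(t)=-\tfrac12\big(y_2(t+1)-y_2(t-1)\big). \tag{6.1}$$

Fix a smooth probability density $w$ supported in a subinterval of $(T/2,T)$ on which $\cos\omega t\ge\frac12$. We can choose it with $\|w\|_\infty+\|w'\|_{L^1}\lesssim\sqrt k$.

**Lemma 6.1.** *If $\alpha$ is sufficiently small, depending on $k$, then for all $\sigma$ and $S$,*
$$\int wH\,dt=\eta\gamma\Big(\int wI\,dt+O(\gamma)\Big).$$

*Proof.* We build an approximate solution $(\tilde p,\tilde q)$ on $[t_0,T]$. Choose smooth functions $\tilde P$ and $\tilde\jmath$ that vanish on $S$ and near $t_0$, with $\tilde P$ close to $P$ in $C^1$ and $\tilde\jmath$ uniformly close to $\varphi(P)$. Assign the pressure $\tilde P(x)$ to vertex $x$ and $U^i$ to tap $i$. On the pipes, proceed as follows.

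- On a link, $\tilde p$ is affine, and $\tilde q$ is constant in space and solves the momentum equation.
- On a throttle, $\tilde p$ is affine and $\tilde q=\eta_0\gamma\tilde\jmath(x)$.
- On a tank, $\tilde p=\tilde P(x)$. The flux $\tilde q$ is affine, vanishes at the closed end, and balances the fluxes at $x$.
- On the outlet, take the exact solution with inflow $\eta\gamma\mathbb E\tilde\jmath$ and zero port pressure. Iterating (6.1) gives $|\tilde p_{\rm hub}|\lesssim\eta\gamma k^8$.
- On the line, at distance $s$ from the port, take $\tilde p=U(t+1-s)$. Let $\tilde q$ be this wave plus the flux drawn at all taps beyond $s$.

All junction and boundary conditions hold exactly. We measure the residuals of the two equations (2.1) in $L^2(a^{-1}dx)$ and $L^2(b^{-1}dx)$, respectively.

On the line, the residual is the time derivative of the added flux. It is $O(\eta k^2)$ pointwise and $O(\eta k^6)$ in norm.

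In a tank at $x\notin S$, the mass residual is $\eta_0$ times the residual of the first equation of (5.3) for the smooth approximations. It is therefore as small as we wish.

On a throttle, the momentum residual contains the term $|\tilde\jmath|\tilde\jmath-\tilde P+\tilde p_{\rm hub}$. This term is $O(\eta\gamma k^8)$ pointwise, and we treat it separately.

Once $\tilde P$ and $\tilde\jmath$ are fixed, every other residual has norm at most a constant times $\sqrt\alpha$. There are finitely many pairs $(\sigma,S)$, so one choice of $\alpha$ makes these residuals smaller than $\eta$ for all of them.

Write the true throttle fluxes as $\eta_0\gamma j$, and put
$$E=\int a|p-\tilde p|^2+b|q-\tilde q|^2,\qquad D=\mathbb E\int_0^1|j-\tilde\jmath|^3 .$$
We test the error equations with the error and use $(|s|s-|s'|s')(s-s')\ge\frac12|s-s'|^3$. This gives
$$E'+\eta\gamma D\le C\eta k^6E^{1/2}+C(\eta\gamma)^2k^8D^{1/3}.$$
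By Young's inequality and integration in time,
$$\sup E+\eta\gamma\int D\,dt\lesssim\eta^2k^{26}.$$
Hence $\int D\,dt\lesssim\gamma^3k^{-18}$, and therefore $\int wD^{1/3}dt\lesssim\gamma$.

This proves the assertion with each throttle flux replaced by its spatial mean. By the mass equation, the mean and the value at the hub, integrated against $w$, differ by at most $\|w'\|_{L^1}\sup_t\int_0^1\alpha|p|\,dx$. This tends to zero with $\alpha$, since $E$ and $\tilde p$ remain bounded. ∎

## 7. Counting reduced models

We measure the distance between two input-output maps in the same way as the error.

**Lemma 7.1.** *For $0<\varepsilon\le1$, there is a list of at most $\exp((Cn/\varepsilon)^C)$ input-output maps such that every two-port cubic model of dimension at most $n$ is within distance $\varepsilon$ of one of them.*

*Proof.* It suffices to treat dimension exactly $n$. Use orthonormal coordinates, omit the hats, and take $\delta\approx c\varepsilon^2$.

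*Step 1: bounding the potential.* Define a norm by $\nu_0(z)^3=3\Phi(z)+\delta\sum_i|z_i|^3$. By John's theorem, there is a positive definite matrix $W$ with $|Wz|\le\nu_0(z)\le\sqrt n|Wz|$. Put $Z=\min\{I,(\delta W)^{-1}\}$, in the sense of the functional calculus, and $\nu_1(z)=\nu_0(Zz)$. Then
$$\frac\delta n|z|\le\nu_1(z)\le\frac{\sqrt n}\delta|z|,\qquad |z-Zz|\le\delta\nu_1(z). \tag{7.1}$$

*Step 2: sampling, as in [16].* We have $\nu_1(z)^3=\int|\theta^\top z|^3d\mu_1$ for a measure $\mu_1$ on the unit sphere. Its mass is at most $\sqrt n\sum_i\nu_1(e_i)^3\le(n/\delta)^C$, where the $e_i$ are the coordinate vectors.

Draw $(Cn/\delta)^C$ independent points from the normalized measure. By Hoeffding's inequality and a net on the sphere, some outcome approximates $\nu_1^3$ uniformly on the sphere up to $\delta(\delta/n)^3$. Round the points and their common weight to precision $(\delta/Cn)^C$. By (7.1), the resulting norm satisfies $\nu_2=(1+O(\delta))\nu_1$. It belongs to a fixed list of $\exp((Cn/\delta)^C)$ norms.

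*Step 3: comparing the solutions.* Let $q$ be the flux of the original model, and set
$$g=\nabla(\tfrac13\nu_0^3)(q),\qquad s=\nu_0(q),\qquad w=Z^{-1}q .$$
Then $g=\nabla\Phi(q)+O(\delta)$ is bounded, and so is $s^3=g^\top q$. We also have $g^\top z\le s^2\nu_0(z)$ for all $z$. From (7.1) we obtain
$$|w-q|\lesssim\delta,\qquad \nu_2(w)\le s+C\delta,\qquad g^\top z\le(s^2+C\delta)\nu_2(z).$$
For $\Phi_2=\frac13\nu_2^3$ it follows that
$$\operatorname{gap}_{\Phi_2}(w,g)\le\tfrac13(s+C\delta)^3+\tfrac23(s^2+C\delta)^{3/2}-s^3+C\delta\lesssim\delta .$$
By Lemma 2.1(iii), replacing $\Phi$ by $\Phi_2$ changes the output by $O(\sqrt\delta)$.

*Step 4: rounding the matrices.* Replace $M$ and $B$ by nearby elements of $\delta^2$-nets in the sets of admissible matrices. There are at most $(C/\delta)^{Cn^2}$ choices. By Lemma 3.1, the averaged trajectories of the model before rounding satisfy the hypotheses of Lemma 2.1(iii) for the rounded model. The output again changes by $O(\sqrt\delta)$. ∎

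### Summary

**Theorem 7.2.** *For every sufficiently small $\varepsilon$ there are an integer $N\ge\exp(c\varepsilon^{-1/204})$, inputs $u^1,\dots,u^N\in\mathcal U$, numbers $\tau_1,\dots,\tau_N$, and a linear functional $\Lambda$ of norm at most one on $C([0,1];\mathbb R^2)$ with the following property.*

*For every $S\subset\{1,\dots,N\}$ there is a normalized two-port network with quadratic friction and at most $N^6$ pipes whose outputs $Y_S^i$ for the inputs $u^i$ satisfy*
$$\Lambda Y_S^i\ge\tau_i+3\varepsilon\quad\text{for }i\in S,\qquad \Lambda Y_S^i\le\tau_i-3\varepsilon\quad\text{for }i\notin S. \tag{7.2}$$
*In particular:*

*(i) Any scheme that encodes each of these networks by a string of $\ell$ bits, from which its input-output map can be recovered with error at most $\varepsilon$, has $\ell\ge N$.*

*(ii) For one of these networks, every cubic model with error at most $\varepsilon$ has dimension at least $\exp(c\varepsilon^{-1/204})$. This includes every Galerkin model, with or without a nonnegative quadrature of the friction term.*

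*Proof.* Take the networks of Section 6 and index the inputs by $\sigma\in\mathcal C$. By (6.1),
$$\int wH\,dt=\tfrac12\int w'(t)\big(Y_2(t+1)+Y_2(t-1)\big)\,dt .$$
This is a functional of $Y$ of norm $O(\sqrt k)$. By Lemmas 5.3 and 6.1, its value is
$$\eta\gamma\int wI_\sigma\,dt-1_{\sigma\notin S}\,\Delta+O(\eta\gamma^2k^2),\qquad \Delta=\eta\gamma^2\beta\|\psi_r\|^2\int w\,\tfrac t2\cos\omega t\,dt .$$
Lemma 5.1 gives $\Delta\gtrsim\eta\gamma^2k^{5/2}$. After the functional is normalized, the two cases therefore lie on opposite sides of a threshold independent of $S$, with margin $\gtrsim\eta\gamma^2k^2=k^{-174}$.

We now rescale in three steps.

1. Map $[t_0,T+1]$ to $[0,1]$. This divides $a$, $b$ and $Y$ by $\Theta$.
2. Multiply $p$ and $q$ by $c(\Theta k)^{-2}$ and divide $d$ by the same factor. The inputs now lie in $\mathcal U$.
3. Apply (2.2) with $\kappa=1/(2\Theta)$. This normalizes the network, because before this step the port pipes have length one and $a=b=1/\Theta$.

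The remaining margin is $\gtrsim k^{-204}$.

Next, replace each coefficient $d=0$ by a small positive number. By Lemma 2.1(ii) and (iii), and since $V\subset L^\infty$, this changes the outputs as little as we wish. Replace each pipe with a closed end by two parallel pipes with coefficients $(a/2,2b,4d)$, joined at their far ends. By symmetry, this does not change the outputs. The networks now have the form of Section 2.1.

Choose $k\equiv1\pmod4$ of order $\varepsilon^{-1/204}$ such that the margin is at least $3\varepsilon$. There are $O(k2^k)\le N^6$ pipes, and (7.2) follows.

The $2^N$ input-output maps have mutual distance at least $6\varepsilon$, which gives (i). Suppose that each of them has a cubic model of dimension at most $n$ and error at most $\varepsilon$. Then each lies within $2\varepsilon$ of a different member of the list in Lemma 7.1. Hence $N\le(Cn/\varepsilon)^C$, which gives (ii) with a smaller $c$. ∎

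**Remark 7.3 (Real parameters).** Exact real arithmetic does not remove the obstruction. A program with $n_p$ real parameters and at most $n_o$ arithmetic operations and comparisons defines a class of VC dimension $O(n_pn_o)$ [9]. Suppose that one such program, with parameters fitted to the network, predicts $Y$ from finitely many input data up to $\varepsilon$ on a time grid of width $c\varepsilon$. Since $Y$ is Lipschitz, $O(1/\varepsilon)$ further operations decide the alternative in (7.2). Thus $n_pn_o\gtrsim\varepsilon N$.

## 8. Discussion

For linear friction, a Galerkin space of polynomial dimension is available for every network. With quadratic friction, the number of states and the amount of information separate. Polynomially many states still suffice, even with (P1)–(P4). For two ports, however, the worst-case Galerkin dimension lies between $\exp(c\varepsilon^{-1/204})$ and $\exp(C\varepsilon^{-4})$. By Lemma 7.1, the same is true of the worst-case description length. In particular, the models of Theorem 4.3(ii) cannot all have short descriptions. An extension of [8] to quadratic friction can therefore guarantee a size polynomial in $1/\varepsilon$, independent of the number of pipes, only under further assumptions on the network or the inputs.

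The results have clear limits. The exponents are not optimized and are far apart, so the bounds are asymptotic statements and not practical estimates. The error is controlled for the delivered mass on a finite horizon, not uniformly in time. The networks of Part II have strongly heterogeneous coefficients and many almost frictionless pipes.

The construction also uses wave resonance and the singularity of the friction law at zero flux. This singularity produces the slowly decaying Walsh spectrum of Lemma 5.1, as it does for the majority function [15]. We do not know whether models of polynomial description length exist in the friction-dominated limit, or when all fluxes stay away from zero.

# Appendix. Part III: Functional analytic background

## A1. Well-posedness

In finite dimensions, (2.3) is an ordinary differential equation with a continuous monotone nonlinearity. It therefore has a unique global solution.

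For a network, subtract from $p$ a continuous, piecewise affine extension of $u$. The result is an evolution equation in $L^2(a\,dx)\times L^2(b\,dx)$, with Lipschitz forcing, for the operator
$$(p,q)\mapsto\big(a^{-1}\partial_xq,\ b^{-1}(\partial_xp+f(q))\big)$$
with homogeneous port conditions. This operator is monotone. It is maximal, because its resolvent equation amounts to minimizing $\frac12\|q\|^2+\Phi(q)$ minus a bounded linear functional on $V$.

By [3, Chapter III], such an equation, with initial value in the domain of the operator, has a unique Lipschitz solution. This is the regularity stated in Section 2.2.

## A2. Proof of Lemma 2.1

Let $e=\xi-\tilde\xi$ and $E=\|M^{1/2}e'\|^2+\langle Ke,e\rangle$. Since $M+K=I$ and $e(0)=0$, we have $\|e\|^2\le2\sup E$ on $[0,1]$.

(i) Test the difference of the equations with $e'$. By monotonicity and integration by parts,
$$\tfrac12E(t)\le\int_0^t\langle B(u-\tilde u),e'\rangle\,ds\le4\|u'-\tilde u'\|_\infty\sup\|e\| .$$
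This gives the assertion.

(ii) Apply (i) with $\tilde u=0$ and with $\tilde u=u(\cdot-h)$, and let $h\to0$. This bounds $\xi$, $q$ and $M^{1/2}q'$. The equation then bounds $\nabla\Phi(q)$.

(iii) Adding the inequalities
$$\Phi(w)\ge\Phi(q)+\langle\nabla\Phi(q),w-q\rangle,\qquad \Phi(q)\ge\langle g,q\rangle-\Phi^*(g)$$
gives $\langle\nabla\Phi(q)-g,q-w\rangle\ge-\operatorname{gap}_\Phi(w,g)$. Let $\tilde\rho=M\tilde q'+K\tilde\xi+g-Bu$. Using (ii), we find
$$\tfrac12E'=-\langle\nabla\Phi(q)-g,\,q-w\rangle-\langle\nabla\Phi(q)-g,\,w-\tilde q\rangle-\langle\tilde\rho,\,q-\tilde q\rangle\le C\delta .$$
Integration in time completes the proof. ∎
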